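\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Exp}{Exp}

\title{Universal Approximation by Functional Decoders\\ via Time-Shifted Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of Singh, Coyle and Zhang for the decoder of a functional autoencoder. The proof rests on one rule: at time $t$, round the latent vector to a grid using the offset $t$, and output the value of the curve stored at that grid point. This rule already has the form of a network with two hidden layers, so it remains only to approximate two functions of one real variable. The same argument covers Euclidean and manifold-valued data. It uses no multivariate approximation theorem, partition of unity, atlas, or nearest-point projection onto the manifold. The conclusion is also stronger: a single exponential map serves as the readout, and the curvature-dependent restriction on the latent set disappears.
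\end{abstract}

\section{Introduction}
An autoencoder for functional data compresses each curve to a finite-dimensional vector and then reconstructs it. Its decoder should therefore be able to approximate any continuous family of curves indexed by that vector. Singh et al.\ \cite{SCZ} proposed a decoder whose weights and biases are functions of time. Their Theorem~1 states that it is universal in two settings: (1) for curves in a Euclidean space, on arbitrary compact latent sets, and (2) for curves in a compact connected Riemannian manifold, after a readout map, on latent sets whose diameter is limited by the curvature. Their argument freezes time, applies the multivariate approximation theorem of Leshno et al.\ \cite{Leshno}, and appeals to the density of step functions. For manifolds, it adds a transfer theorem of Kratsios and Bilokopytov \cite{KB} and a finite atlas of logarithmic charts.

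The Euclidean case is close to several general results. Chen and Chen \cite{Chen} passed from univariate to multivariate approximation, and from there to operators. Cuchiero et al.\ \cite{CST} treated Banach-valued networks through Stone--Weierstrass theorems. Zappala \cite{Zappala} used partitions of unity to reduce maps between locally convex spaces to the multivariate theorem. Each of these arguments rests on a density theorem in several variables and needs a linear target space.

For nonlinear targets, Kratsios and Papon \cite{KP} found topological obstructions to uniform approximation by chart-based models. Elamvazhuthi et al.\ \cite{Elam} showed that a single exponential map suffices if the error is averaged over the inputs. They also showed that nearest-point projection from a tubular neighborhood at most doubles a uniform error. Singh \cite{CLASP} avoided diameter restrictions on the manifold of closed curves by composing a Hilbert-space approximator with a retraction. However, a projection can only be applied after the linear approximation problem has been solved by other means.

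Here we prove both cases at once, directly from the one-variable hypothesis on the activation function. The devices we combine are classical. Adding an offset before rounding is known as dithering \cite{Roberts}. Piecing integrable functions together, in place of averaging them, is the method of Antosiewicz and Cellina \cite{AC}; see also Bressan and Colombo \cite{BC}. Recognizing a box with two layers is a standard construction, found for example in Blum and Li \cite{BL}. K\r{u}rkov\'a \cite{Kurkova} obtained networks by approximating the univariate functions in a superposition, and Khrulkov and Oseledets \cite{KO} used the surjectivity of the exponential map for generative models. Our contribution is to let the time variable of the decoder act as the dither, which gives an error bound uniform in the latent vector for either kind of target.

Section~\ref{decoder} states the theorem and describes the construction, Section~\ref{comparison} compares it with earlier arguments, and Section~\ref{conclusion} concludes. The complete proof is in Appendices~\ref{prelim} and~\ref{proof}.

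\section{Functional decoder}\label{decoder}
Let $\T$ be a compact interval, and write $\HH(\T,\R^p)=L^2(\T,\R^p)$, with norm $\|\cdot\|_\HH$. The target space $\M$ is either $\R^p$ or a compact connected smooth Riemannian manifold, without boundary, isometrically embedded in $\R^p$. The functions with values in $\M$ form the subset $\HH(\T,\M)$.

As in \cite[Appendix B.1]{SCZ}, the activation $a$ is a \textit{Tauber--Wiener function}. This means that every continuous function on a compact interval is a uniform limit of \textit{$a$-sums}, that is, finite sums $r\mapsto\sum_j c_j\,a(w_jr+b_j)$ with real coefficients. The sigmoid and the ReLU are examples. We take $a$ to be Borel and locally bounded, so that network outputs lie in $\HH(\T,\R^p)$; it need not be continuous.

\subsection{Network architecture}
A \textit{functional decoder} is a map $\D:\R^s\to\HH(\T,\R^p)$ with the structure of \cite[Eqs.\ (2--4)]{SCZ}:
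\begin{align}
y^{(1)}(t)&=a\big(\mathcal{W}^{(1)}(t)\,x+\pmb{b}_1(t)\big),\label{layer1}\\
y^{(2)}(t)&=a\big(\mathcal{W}^{(2)}(t)\,y^{(1)}(t)+\pmb{b}_2(t)\big),\label{layer2}\\
\D(x)(t)&=\mathcal{W}^{(3)}(t)\,y^{(2)}(t).\label{layer3}
\end{align}
The widths are arbitrary, $a$ acts coordinatewise, and all weights and biases are continuous in $t$.

Our \textit{readout map} $\rho:\R^p\to\M$ is applied at each time $t$. When $\M=\R^p$, it is the identity. Otherwise we fix any point $o\in\M$ and set
\[\rho=\Exp_o\circ P,\]
where $P$ is the linear orthogonal projection of $\R^p$ onto the tangent space $T_o\M$. Since $P$ can be absorbed into $\mathcal{W}^{(3)}$, this is the exponential readout of \cite{SCZ} with just one anchor point.

\begin{theorem}\label{main}
For every continuous $f:\R^s\to\HH(\T,\M)$, every compact $E\subset\R^s$ and every $\epsilon>0$, there is a functional decoder $\D$ such that
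\[\sup_{x\in E}\|\rho\circ\D(x)-f(x)\|_\HH<\epsilon.\]
\end{theorem}

Theorem~\ref{main} contains both parts of \cite[Theorem 1]{SCZ}, and it places no restriction on the diameter of $E$. The decoder is chosen after $E$, in line with the uniform convergence on compact sets specified in \cite[Appendix B]{SCZ}. This order is necessary: a sigmoid decoder is bounded on $\R^s$, so no single one approximates an unbounded $f$ on all compact sets at once.

\subsection{The time-shifted rounding construction}
Take $\T=[0,1]$. At each point $k/n$ of a fine grid, store a continuous curve $u_k$ whose readout is close to $f(k/n)$. Rounding $nx$ to an integer vector $k$ and returning $u_k$ approximates $f$ well. However, this rule jumps when $x$ crosses a cell boundary, and a continuous network cannot follow a jump uniformly in $x$.

We therefore round $(nx_1+t,\ldots,nx_s+t)$ instead. Every $x$ now spends only a short time near a cell boundary, and the norm $\|\cdot\|_\HH$ barely registers what the network does during that time. Moreover, the rule selects one stored curve at each instant and never averages two of them, so it does not matter whether $\M$ is convex.

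\section{Comparison with earlier arguments}\label{comparison}
Table~\ref{ingredients} lists what each argument needs beyond elementary facts about $L^2$. The middle column is the shortest alternative we can assemble from the literature: the reduction in \cite{Zappala}, followed by a projection as in \cite{Elam,CLASP}. On that route, a small $L^2$ error does not keep a curve inside a tubular neighborhood, so the projection must also be extended measurably to all of $\R^p$.

\begin{table}[!ht]
\centering\small
\caption{Ingredients and conclusions of three arguments.}\label{ingredients}
\begin{tabular}{l|lll}
\toprule
 & Singh et al.\ \cite{SCZ} & Reduce, then project & This paper\\
\midrule
Multivariate density theorem & needed & needed & not needed\\
Discretization & step functions of $t$ & partition of unity & rounding\\
Geometry & Hopf--Rinow, atlas, \cite{KB} & nearest-point selection & Hopf--Rinow\\
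Manifold case & second argument & second argument & same argument\\
\midrule
Readout & patchwise & discontinuous & one smooth map\\
Latent set (manifold case) & small diameter & any compact set & any compact set\\
\bottomrule
\end{tabular}
\end{table}

Our construction also yields exactly the architecture in Eqs.\ (\ref{layer1}--\ref{layer3}). The Euclidean argument of \cite{SCZ} produces one hidden layer with piecewise constant weights, and it chooses the partition of $\T$ separately for each $x$. To match the statement, one must still make the partition uniform in $x$, make the weights continuous, and insert a layer. None of these steps arises here.

\section{Conclusion}\label{conclusion}
We proved that the functional decoder is universal by writing a rounding rule as a network and approximating its two univariate ingredients. The geometry of the target enters only through a locally Lipschitz map from $\R^p$ onto $\M$. This is why one argument covers both cases and needs no curvature condition.

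\begin{thebibliography}{99}\small
\bibitem{AC} H.~A. Antosiewicz and A.~Cellina. Continuous selections and differential relations. \textit{Journal of Differential Equations}, 19:386--398, 1975.
\bibitem{BL} E.~K. Blum and L.~K. Li. Approximation theory and feedforward networks. \textit{Neural Networks}, 4:511--515, 1991.
\bibitem{BC} A.~Bressan and G.~Colombo. Extensions and selections of maps with decomposable values. \textit{Studia Mathematica}, 90:69--86, 1988.
\bibitem{Chen} T.~Chen and H.~Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \textit{IEEE Transactions on Neural Networks}, 6:911--917, 1995.
\bibitem{CST} C.~Cuchiero, P.~Schmocker, and J.~Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303, 2023.
\bibitem{doCarmo} M.~P. do Carmo. \textit{Riemannian Geometry}. Birkh\"auser, 1992.
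\bibitem{Elam} K.~Elamvazhuthi, S.~Biswal, K.~Rosenblum, A.~Katyal, T.~Qu, G.~Ma, and R.~Sonthalia. Geometry-preserving neural architectures on manifolds with boundary. arXiv:2602.03082, 2026.
\bibitem{KO} V.~Khrulkov and I.~Oseledets. Universality theorems for generative models. arXiv:1905.11520, 2019.
\bibitem{KB} A.~Kratsios and E.~Bilokopytov. Non-Euclidean universal approximation. In \textit{NeurIPS}, 2020. arXiv:2006.02341.
\bibitem{KP} A.~Kratsios and L.~Papon. Universal approximation theorems for differentiable geometric deep learning. \textit{Journal of Machine Learning Research}, 23, 2022. arXiv:2101.05390.
\bibitem{Kurkova} V.~K\r{u}rkov\'a. Kolmogorov's theorem and multilayer neural networks. \textit{Neural Networks}, 5:501--506, 1992.
\bibitem{Leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \textit{Neural Networks}, 6:861--867, 1993.
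\bibitem{Roberts} L.~G. Roberts. Picture coding using pseudo-random noise. \textit{IRE Transactions on Information Theory}, 8:145--154, 1962.
\bibitem{SCZ} S.~Singh, S.~Coyle, and M.~Zhang. Shape-informed clustering of multi-dimensional functional data via deep functional autoencoders. In \textit{NeurIPS}, 2025. arXiv:2509.22969.
\bibitem{CLASP} S.~V. Singh. CLASP: Elastic shape clustering of closed curves. arXiv:2612.31135, 2026.
\bibitem{Zappala} E.~Zappala. Universal approximation of continuous maps between topological vector spaces. arXiv:2609.07942, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{prelim}
An affine change of time preserves the class of decoders and multiplies $\|\cdot\|_\HH$ by a constant, so we assume $\T=[0,1]$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The proof uses two textbook facts.

\paragraph{Density} On a compact interval, the simple (measurable, finite-valued) functions are dense in $L^2$, and so are the continuous functions. By truncation, a bounded measurable function is an $L^2$ limit of continuous functions with the same coordinatewise bounds.

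\paragraph{Readout} On a compact connected Riemannian manifold, the Hopf--Rinow theorem \cite[Chapter 7]{doCarmo} says that the smooth map $\Exp_o$ is defined on all of $T_o\M$ and is onto $\M$. Hence, in both of our cases, \textit{$\rho$ maps $\R^p$ onto $\M$ and is Lipschitz on every ball}.

\section{Proof of Theorem \ref{main}}\label{proof}
We begin with a single curve.

\begin{property}\label{lift}
For every $y\in\HH(\T,\M)$ and $\eta>0$, there is a continuous $u:\T\to\R^p$ with $\|\rho\circ u-y\|_\HH<\eta$.
\end{property}
\begin{proof}
Some simple $\M$-valued function lies within $\eta/2$ of $y$. For $\M=\R^p$ this is density; for compact $\M$, replace $y(t)$ by the first point within distance $\eta/2$ in a finite $\eta/2$-net of $\M$. Since $\rho$ is onto, this simple function equals $\rho\circ v$ for a simple $v:\T\to\R^p$. Take uniformly bounded continuous functions $u_m\to v$ in $L^2$. Since $\rho$ is Lipschitz on balls, $\rho\circ u_m\to\rho\circ v$ in $L^2$.
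\end{proof}

\subsection{Rounding: from the target to a formula}
Put $\eta=\epsilon/(4\sqrt{s+1})$. As $f$ is uniformly continuous on a compact neighborhood of $E$, there is an integer $n\geq1$ such that $\|f(x')-f(x)\|_\HH<\eta$ whenever $x\in E$ and $|x'-x|_\infty\leq1/n$. Define
\[\kappa(x,t)=\big(\lfloor nx_1+t\rfloor,\ldots,\lfloor nx_s+t\rfloor\big),\qquad\text{so that}\qquad|\kappa(x,t)/n-x|_\infty\leq1/n.\]
The set $\Lambda=\kappa(E\times\T)$ is finite. For each $k\in\Lambda$, Property~\ref{lift} gives a continuous $u_k$ with $\|\rho\circ u_k-f(k/n)\|_\HH<\eta$. For $x\in E$, set
\[\G(x)(t)=u_{\kappa(x,t)}(t).\]

Fix $x\in E$. Each coordinate of $\kappa(x,t)$ jumps once as $t$ runs through $[0,1]$, so $\kappa(x,\cdot)$ takes at most $s+1$ values. Each such value $k$ satisfies $\|\rho\circ u_k-f(x)\|_\HH<2\eta$. Therefore
\begin{equation}\label{first}
\|\rho\circ\G(x)-f(x)\|_\HH^2=\sum_{k}\int_{\{t:\,\kappa(x,t)=k\}}|\rho(u_k(t))-f(x)(t)|^2\,dt\leq(s+1)(2\eta)^2=(\epsilon/2)^2.
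\end{equation}

Let $\chi$ be the indicator function of $[0,1)$, and let $\sigma(r)=\max(r-s+1,0)$. We have $\kappa(x,t)=k$ exactly when all $s$ numbers $\chi(nx_i+t-k_i)$ equal $1$. Since $\sigma(s)=1$ and $\sigma$ vanishes at $0,\ldots,s-1$,
\begin{equation}\label{ideal}
\G(x)(t)=\sum_{k\in\Lambda}u_k(t)\;\sigma\Big(\sum_{i=1}^s\chi(nx_i+t-k_i)\Big).
\end{equation}

\subsection{Substitution: from the formula to a decoder}
Let $I$ be a compact interval containing $nx_i+t-k_i$ for all $x\in E$, $t\in\T$, $k\in\Lambda$ and $i\leq s$. Let $0<\delta<1$. There are $a$-sums $\alpha$ and $\beta$ with
\[\|\alpha-\chi\|_{L^2(I)}<\delta,\qquad|\alpha|\leq2\ \text{ on } I,\qquad|\beta-\sigma|<\delta\ \text{ on }[-2s,2s].\]
For $\beta$, this is the Tauber--Wiener hypothesis. For $\alpha$, apply the hypothesis to a continuous $[0,1]$-valued function close to $\chi$ in $L^2(I)$. Substituting $\alpha$ and $\beta$ in Eq.~(\ref{ideal}), define
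\begin{equation}\label{network}
\D(x)(t)=\sum_{k\in\Lambda}u_k(t)\;\beta\Big(\sum_{i=1}^s\alpha(nx_i+t-k_i)\Big).
\end{equation}
This is a functional decoder. Indeed, if $\alpha(r)=\sum_jc_ja(w_jr+b_j)$ and $\beta(r)=\sum_lc'_la(w'_lr+b'_l)$, its layers are
\[y^{(1)}_{kij}=a\big(w_j(nx_i+t-k_i)+b_j\big),\quad
y^{(2)}_{kl}=a\Big(w'_l\sum_{i,j}c_j\,y^{(1)}_{kij}+b'_l\Big),\quad
\D(x)(t)=\sum_{k,l}c'_l\,u_k(t)\,y^{(2)}_{kl}.\]

Put $U=\sum_{k\in\Lambda}\max_t|u_k(t)|$, and fix $x\in E$. Because $\sigma$ is $1$-Lipschitz, Eqs.\ (\ref{ideal}) and (\ref{network}) give
\[|\D(x)(t)-\G(x)(t)|\leq\sum_{k\in\Lambda}|u_k(t)|\Big(\delta+\sum_{i=1}^s\big|(\alpha-\chi)(nx_i+t-k_i)\big|\Big).\]
As $t$ runs through $[0,1]$, the argument $nx_i+t-k_i$ runs at unit speed through a subinterval of $I$. Each term of the inner sum thus has $L^2(\T)$ norm less than $\delta$, whatever the value of $x$. Hence
\[\|\D(x)-\G(x)\|_\HH\leq(s+1)U\delta.\]

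Finally, $|\beta|\leq s+2$ on $[-2s,2s]$, so $\D(x)$ and $\G(x)$ take values in the ball of radius $(s+2)U$ about the origin. Let $L$ be a Lipschitz constant of $\rho$ on that ball. Together with Eq.~(\ref{first}), we obtain
\[\sup_{x\in E}\|\rho\circ\D(x)-f(x)\|_\HH\leq L(s+1)U\delta+\epsilon/2.\]
Neither $L$ nor $U$ depends on $\delta$, so the right side is less than $\epsilon$ for small $\delta$. \qed

\section{Supplementary remarks}
These remarks are not part of the proof.

\subsection{Consistency with the topological obstruction}
The obstruction in \cite{KP} concerns pointwise error, whereas Theorem~\ref{main} and \cite[Theorem 1]{SCZ} integrate the error over time. To see the difference, let $\M=E$ be the unit circle in $\R^2$. Set $f(x)(t)=x/|x|$ for $t<|x|$, and $f(x)(t)=(1,0)$ otherwise. Then $f:\R^2\to\HH([0,1],\M)$ is continuous, and $f(x)(t)=x$ for $x\in E$ and $t<1$.

Suppose that $a$ is continuous, and fix any decoder and any $t<1$. The map $x\mapsto\rho(\D(x)(t))$ on $E$ extends continuously to the disk, so it has degree zero. It must send some $x$ to $-x$, since otherwise it would be homotopic to the identity. Thus, at each such time, some latent vector has error $2$. An argument that approximates uniformly in $x$ at each frozen time therefore cannot prove Theorem~\ref{main}. Our construction succeeds because the badly approximated latent vectors move as $t$ varies.

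\subsection{Limitations}
Like the original theorem, Theorem~\ref{main} asserts existence and says nothing about training. The grid can have on the order of $n^s$ points, so the network is not economical. The construction also uses both hidden layers of the architecture, and it does not reprove the classical theorem for networks with one hidden layer.

\end{document}
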